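# On the lower spectral edge of large heavy-tailed random matrices with dependent rows and columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat X$ be a $p\times n$ matrix obtained by applying a separable, absolutely summable filter to centered iid noise that is regularly varying with index $\alpha\in(2,4)$. Suppose that $p\to\infty$ and $p=O(n^\beta)$ for some $\beta<1$. The known theorems on the spectral norm of $S=\hat X\hat X^{\mathsf T}-E\hat X\hat X^{\mathsf T}$ bound its negative eigenvalues on the scale of the largest squared noise variable. We determine exactly how far this bound can be improved: the smallest eigenvalue of $S$ is asymptotically deterministic and is given by a variational formula. The formula changes its nature near $p=n^{4/\alpha-1}$. Below this dimension the row filter enters through its convolution norm from $\ell^2$ to $\ell^\alpha$. Above it the usual diagonal approximation gives the wrong order of magnitude.

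## 1. Introduction and main result

The spectral norm of a centered sample covariance matrix combines two errors. The largest eigenvalue measures the worst overestimation of a variance, and the smallest eigenvalue measures the worst underestimation. For background on the light-tailed theory we refer to [2]. With heavy tails the first error dominates, and a limit theorem for the norm says little about the second.

Building on Davis et al. [9], Pfaffel [13] introduced the $p\times n$ matrix $\hat X$ with entries
$$\hat X_{it}=\sum_j\sum_k c_j\theta_kZ_{i-k,t-j},\tag{1.1}$$
where $(Z_{it})$ is an iid array with generic element $Z$. We study the case of finite variance and infinite fourth moment. Thus $|Z|$ is regularly varying with index $\alpha\in(2,4)$, and
$$EZ=0,\qquad EZ^2=1,\qquad xP(|Z|>a_x)\to1\quad(x\to\infty).\tag{1.2}$$
No tail balance is required. The real sequences $c$ and $\theta$ are nonzero and satisfy
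$$\sum_j|c_j|<\infty,\qquad\sum_k|\theta_k|<\infty.\tag{1.3}$$
The dimension $p=p_n$ satisfies
$$p\to\infty,\qquad p=O(n^\beta)\quad\text{for some }\beta<1.\tag{1.4}$$
Our object is $S=\hat X\hat X^{\mathsf T}-E\hat X\hat X^{\mathsf T}$. (In [13] the centering matrix is formed with $\theta$ cut off at lag $p$. We use the exact mean.)

The theorem of [13] places $a_{np}^{-2}\|S\|$ asymptotically between two multiples of a Fréchet variable. The row filter contributes the factors $\|\theta\|_\infty^2$ and $\|\theta\|_\infty\|\theta\|_1$ to these bounds. Davis et al. [8] identified the correct factor as $\|\theta\|_2^2$. Heiny and Mikosch [11] extended the theory to dimensions of order $n$, where the iid case is treated in [1]. The method of [8, 11, 13] is to retain only row sums of squares. In our notation this *diagonal approximation* is
$$S^{\rm d}=\|c\|_2^2\sum_{l\in\mathbb Z}D_l\,x_lx_l^{\mathsf T},\qquad D_l=\sum_{t=1}^n(Z_{lt}^2-1),\qquad x_l=(\theta_{i-l})_{1\le i\le p}.\tag{1.5}$$
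The errors in these works are of size $o_P(a_{np}^2)$, which is too coarse to locate $\lambda_{\min}(S)$.

For iid entries and $p$ proportional to $n$, the limit of the smallest eigenvalue is due to Tikhomirov [14], and its fluctuations were studied by Bao et al. [5]. In [6] the latter authors use atypically short rows to bound the smallest singular value when $\alpha<2$. For independent isotropic columns whose marginals have bounded moments of order $r\in(2,4)$, Yaskov [18] bounds the downward deviation by $O_P(n^{2/r}p^{1-2/r})$. Wang and Paul [17] describe the bulk spectrum of separable models with finite fourth moments when $p/n\to0$. None of these results determines the order of $\lambda_{\min}(S)$ under (1.2)–(1.4).

Two scales compete at the lower edge. With $\gamma_h=\sum_jc_jc_{j+h}$, they are
$$s_n=\Big(np\sum_h\gamma_h^2\Big)^{1/2},\qquad
\kappa_n=\frac{\alpha}{\alpha-2}\,\Gamma\Big(2-\frac\alpha2\Big)^{2/\alpha}\gamma_0\;a_{n/\log p}^2\,\log p .$$
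Let $f(\omega)=|\sum_k\theta_ke^{ik\omega}|^2$. For $g,\kappa\ge0$ and $z>g\max f$ put
$$\mathcal E(g,\kappa)=\sup_{\|u\|_2=1}\big(g\|\theta*u\|_2^2+\kappa\|\theta*u\|_\alpha^2\big),\qquad
\Phi(z,g)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(\omega)}{z-gf(\omega)}\,d\omega,$$
where $u$ runs through real sequences on $\mathbb Z$. Note that $\mathcal E(g,\kappa)\ge g\max f$. Call a pair $(z,g)$ *admissible* for $(s,\kappa)$ if
$$g\ge0,\qquad z>\mathcal E(g,\kappa),\qquad s^2\Phi(z,g)\le g.$$
Define
$$\Lambda(s,\kappa)=\inf\{z:(z,g)\text{ is admissible for some }g\},\qquad
K_\alpha(\theta)=\sup_{\|u\|_2=1}\|\theta*u\|_\alpha^2 .$$

**Theorem 1.** *Consider the model (1.1) under conditions (1.2)–(1.4), with $\alpha\in(2,4)$.*

*(a) We have*
$$\frac{\lambda_{\min}(S)}{\Lambda(s_n,\kappa_n)}\xrightarrow{P}-1 .$$

*(b) We have $\lambda_{\min}(S^{\rm d})/\kappa_n\xrightarrow{P}-K_\alpha(\theta)$. Moreover, $\lambda_{\min}(S)/\lambda_{\min}(S^{\rm d})\xrightarrow{P}1$ if and only if*
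$$\sqrt{np}=o\big(a_{n/\log p}^2\log p\big).\tag{1.6}$$

**Remark 2.**

1. By Lemma 3 below, $\Lambda(s_n,\kappa_n)\asymp s_n+\kappa_n$, which is $o(a_{np}^2)$. Part (a) is therefore the best possible improvement of the bound of [13] on the negative side. It also limits what outlier removal can achieve. Every symmetric $M\preceq\hat X\hat X^{\mathsf T}$ satisfies
$$\|M-E\hat X\hat X^{\mathsf T}\|\ge(1-o_P(1))\,\Lambda(s_n,\kappa_n).$$
This covers every data-dependent deletion or downweighting of columns.

2. Let $p=n^{\beta+o(1)}$. If $\beta<4/\alpha-1$, then $\lambda_{\min}(S)\sim-K_\alpha(\theta)\kappa_n$ in probability. All growth exponents admitted in [13] for $\alpha>2$ lie in this range. If $4/\alpha-1<\beta<1$, then $\lambda_{\min}(S)\sim-\Lambda(1,0)s_n$, and $S^{\rm d}$ is wrong by a power of $n$. If $P(|Z|>x)\sim Cx^{-\alpha}$, the two scales meet at
$$p\asymp n^{4/\alpha-1}(\log n)^{2-4/\alpha}.$$

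3. The two edges depend differently on the row filter. Put $r_h=\sum_k\theta_k\theta_{k+h}$. The test vector $u_k=\theta_{-k}/\|\theta\|_2$ gives $K_\alpha(\theta)\ge\|r\|_\alpha^2/r_0$. Hence $K_\alpha(\theta)$ strictly exceeds the upper edge factor $r_0=\|\theta\|_2^2$ whenever the rows are correlated. For $\theta=(1,1)$ we get $K_\alpha(\theta)\ge(2^\alpha+2)^{2/\alpha}/2>2=\|\theta\|_\infty\|\theta\|_1$. As the proof shows, several noise rows are then atypically short at once.

4. If $f\equiv1$, admissibility reads $z-g>\kappa$ and $g(z-g)\ge s^2$. Therefore
$$\Lambda(s,\kappa)=\begin{cases}2s,&\kappa\le s,\\ \kappa+s^2/\kappa,&\kappa>s.\end{cases}$$
This is a transition of the type found in [3], although the model has no planted spike. In particular, for iid entries the expansion $\lambda_{\min}(\hat X\hat X^{\mathsf T})=n-(2+o_P(1))\sqrt{np}$ holds if and only if $\limsup\kappa_n/\sqrt{np}\le1$.

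5. One cannot allow $\beta=1$ in (1.4). For iid entries and $p=n$ we have $\Lambda(s_n,\kappa_n)=2n$ eventually, whereas $\lambda_{\min}(S)\ge-n$.

The proof uses the universality and sharp concentration theorems of [7] and [4], together with Lehner's formula [12]. The argument of Section 2 adapts the idea of optimal local potential profiles from the Anderson model; see Gärtner and Molchanov [10].

By homogeneity we assume from now on that $\|\theta\|_2=\|c\|_2=1$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Matrix error terms refer to the spectral norm. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$, and $n$ is always large. The Toeplitz matrix $\Sigma=\sum_lx_lx_l^{\mathsf T}$ has symbol $f$ and trace $p$, and $E\hat X\hat X^{\mathsf T}=n\Sigma$.

## 2. The diagonal approximation

We first treat $S^{\rm d}$, where the origin of the $\ell^\alpha$ norm can be seen without the off-diagonal terms. We begin with some properties of $\Lambda$.

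**Lemma 3.** *The function $\Lambda$ is monotone, positively homogeneous and Lipschitz on $[0,\infty)^2$, and $\Lambda(s,\kappa)\asymp s+\kappa$. With $K=K_\alpha(\theta)$,*
$$K\kappa\le\Lambda(s,\kappa)\le K\kappa+2s\max f,\qquad \Lambda(s,\kappa)\big(\Lambda(s,\kappa)-K\kappa\big)\ge Ks^2.\tag{2.1}$$

*Proof.* Monotonicity and homogeneity are immediate. The function $\mathcal E$ is subadditive, and $(s_1+s_2)^2/(d_1+d_2)\le s_1^2/d_1+s_2^2/d_2$ for $d_1,d_2>0$. Hence admissible pairs can be added, and $\Lambda$ is subadditive.

We have $\Lambda(0,1)=K$, and $(2\max f,1)$ is admissible for $(1,0)$. This gives the upper bound and the Lipschitz property.

Since $\|\cdot\|_2\ge\|\cdot\|_\alpha$ and $\Phi(z,g)\ge1/z$, every admissible pair satisfies $z>K(\kappa+g)\ge K(\kappa+s^2/z)$. The lower bounds follow. ∎

Put $q=\alpha/2$, $q'=\alpha/(\alpha-2)$, $b=a_{n/\log p}$ and $\delta(x)=EZ^2\mathbf 1_{\{|Z|>x\}}$. Karamata's theorem and Potter's bounds give
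$$n\delta(a_n)=O(a_n^2),\qquad nEZ^4\mathbf 1_{\{|Z|\le a_n\}}=O(a_n^4),\qquad a_n^2=o(\kappa_n),\qquad \kappa_n=n^{2/\alpha+o(1)}.\tag{2.2}$$
We consider independent variables $V_l$, depending on $n$, such that uniformly in $l$
$$\frac{\log Ee^{\rho V_l/b^2}}{\log p}\to C_\alpha\rho^q\quad\text{for every }\rho>0,\qquad E|V_l|=o(\kappa_n),\tag{2.3}$$
where $C_\alpha=\Gamma(2-q)/(q-1)$.

**Lemma 4.** *The variables $V_l=-D_l$ satisfy (2.3).*

*Proof.* Let $\psi(x)=e^{-x}-1+x$. As $\lambda\downarrow0$, regular variation yields
$$E\psi(\lambda Z^2)=\int_0^\infty(1-e^{-x})P(\lambda Z^2>x)\,dx\sim C_\alpha P(\lambda Z^2>1).$$
Consequently
$$nE\psi(\rho Z^2/b^2)\sim C_\alpha\rho^q\log p.\tag{2.4}$$
Uniformly over variables $Y\ge0$ with $EY\le2$,
$$\log Ee^{\lambda(EY-Y)}=E\psi(\lambda Y)+O(\lambda^2).\tag{2.5}$$
Since $n/b^4\to0$, the first condition follows.

For the second, split $Z_{lt}^2$ according to whether $|Z_{lt}|\le a_n$. Estimate the first centered sum in $L^2$ and the second in $L^1$. By (2.2) this gives $E|D_l|=O(a_n^2)=o(\kappa_n)$. ∎

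The next result is stated in the generality needed in Section 3.

**Proposition 5.** *Let $\mathcal I\subset\mathbb Z$ contain all integers in $[p/4,3p/4]$. Let $(V_l)_{l\in\mathcal I}$ be independent and satisfy (2.3), and put $B=\sum_{l\in\mathcal I}V_lx_lx_l^{\mathsf T}$. Let $Q$ be a deterministic $p\times p'$ matrix with orthonormal columns, where $p'/p\to1$. Then, for every deterministic sequence $g_n\ge0$,*
$$\lambda_{\max}\big(Q^{\mathsf T}(B+g_n\Sigma)Q\big)=\mathcal E(g_n,\kappa_n)+o_P(g_n+\kappa_n).$$

*Proof.* Write $\kappa_n=v_*b^2\log p$, so that $v_*=q'\,\Gamma(2-q)^{1/q}$. The Legendre transform of $C_\alpha\rho^q$ is $(x/v_*)^{q'}$. For each $v>0$, uniformly in $l$,
$$P(V_l\ge v\kappa_n)=p^{-v^{q'}+o(1)}.\tag{2.6}$$
The upper bound is Chernoff's inequality. The lower bound follows by the Gärtner–Ellis change of measure: by (2.3), under the law tilted by $e^{\rho V_l/b^2}$ the variable $V_l/(b^2\log p)$ converges to $qC_\alpha\rho^{q-1}$, and these values exhaust $(0,\infty)$.

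For $u\in\mathbb R^p$, the sequence $w_l=\langle x_l,u\rangle$ is the convolution of $u$ with the reflection of $\theta$. Reflecting $\theta$ does not change $\mathcal E$.

*Upper bound.* We may take $Q=I$. For a large constant $v_0$, (2.3) gives
$$E(V_l-v_0\kappa_n)^+\le b^2Ee^{(V_l-v_0\kappa_n)/b^2}\le b^2p^{-2}.$$
Thus $\sum_l(V_l-v_0\kappa_n)^+x_lx_l^{\mathsf T}$ has expected trace $o(\kappa_n)$. It suffices to bound the largest eigenvalue of
$$M=\sum_{l\in\mathbb Z}(g_n+\kappa_nv_l)x_lx_l^{\mathsf T},\qquad v_l=\min\{V_l^+/\kappa_n,v_0\},$$
where $v_l=0$ outside $\mathcal I$. Cutting $\theta$ off outside $[-m,m]$ changes both $M$ and $\mathcal E(g_n,\kappa_n)$ by $O\big((g_n+\kappa_n)\sum_{|k|>m}|\theta_k|\big)$. So we may assume that $\theta$ is supported in $[-m,m]$.

Fix an integer $h$, and consider the $h$ partitions of $\mathbb Z$ into intervals of length $h$. The average of the corresponding block diagonal parts of $M$ has entries $(1-|i-j|/h)^+M_{ij}$. By the row sum bound it differs from $M$ by $O((g_n+\kappa_n)m/h)$. Up to this error, we need only test $M$ on unit vectors $u$ supported in an interval of length at most $h$.

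For such a vector, $w$ is supported in one of at most $p$ windows $\Delta$ of length $h+2m$. Hölder's inequality gives
$$u^{\mathsf T}Mu\le g_n\|w\|_2^2+\kappa_n\Big(\sum_{l\in\Delta}v_l^{q'}\Big)^{1/q'}\|w\|_\alpha^2 .$$
Round the $v_l$ down to a fixed fine grid. A window then has finitely many possible patterns $(\bar v_l)$. By (2.6) and independence, each pattern with $\sum\bar v_l^{q'}>1$ has probability $o(1/p)$. A union bound and refinement of the grid show that $\max_\Delta\sum_{l\in\Delta}v_l^{q'}\le1+o_P(1)$. Letting $h\to\infty$ proves the upper bound.

*Lower bound.* Passing to a subsequence, we may assume that $g_n/(g_n+\kappa_n)$ converges. Fix a finitely supported unit vector $u$, put $w_l=\sum_i\theta_{i-l}u_i$, and let $\epsilon>0$. By duality we can choose $m$, with $u$ supported in $[-m,m]$, and positive numbers $v_{-m},\dots,v_m$ such that
$$\sum_{|k|\le m}v_k^{q'}<1,\qquad\sum_{|k|\le m}v_kw_k^2>\|w\|_\alpha^2-\epsilon .$$

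The translates $u^j$ of $u$ by $j\in(2m+1)\mathbb Z\cap[p/3,2p/3]$ are orthonormal. Hence $\sum_j|(I-QQ^{\mathsf T})u^j|^2\le p-p'=o(p)$. For at least half of these $j$ there are therefore deterministic unit vectors $\tilde u^j$ in the range of $Q$ with $|\tilde u^j-u^j|\to0$ uniformly. We keep only these $j$.

The events $\Omega_j=\{V_{j+k}\ge v_k\kappa_n\text{ for all }|k|\le m\}$ are independent. By (2.6), their probabilities lie between $p^{-1+\epsilon'}$ and $1/2$ for some $\epsilon'>0$. So one of them occurs with probability tending to one.

Condition on $j$ being the first index for which $\Omega_j$ occurs. Each $V_l$ with $|l-j|>m$ is then either unconditioned or conditioned on an event of probability at least $1/2$. Thus $\sum_{|l-j|>m}|V_l|\langle x_l,\tilde u^j\rangle^2$ has conditional mean $o(\kappa_n)$, uniformly in $j$. It follows that
$$(\tilde u^j)^{\mathsf T}(B+g_n\Sigma)\tilde u^j\ge g_n\|w\|_2^2+\kappa_n(\|w\|_\alpha^2-\epsilon)-o_P(g_n+\kappa_n).$$
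Since $u$ and $\epsilon$ are arbitrary, the proof is complete. ∎

Taking $\mathcal I=\mathbb Z$, $V_l=-D_l$, $Q=I$ and $g_n=0$ gives the first claim of Theorem 1(b). By (2.1), $\Lambda(s_n,\kappa_n)/(K\kappa_n)\to1$ if and only if $s_n/\kappa_n\to0$. The second claim of (b) will therefore follow from (a).

## 3. Proof of the theorem

Put $N=s_n+\kappa_n$. By Lemma 3, it remains to show that $\lambda_{\max}(-S)=\Lambda(s_n,\kappa_n)+o_P(N)$. The largest noise variables produce eigenvalues far above the scale $N$, so truncating them is not a small perturbation in norm. We proceed in three steps:

(i) we remove the largest noise variables by projections;

(ii) we write what remains as a matrix of the type in Proposition 5 plus an independent sum of small random matrices;

(iii) we compute the edge of this sum.

We use the following known results.

**Proposition 6.** *Let $Y$ be a finite sum of independent, centered, real symmetric $d\times d$ matrices of norm at most $R$, where $d\ge2$. Let $\sigma^2=\|EY^2\|$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $Y$.*

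*(a) For $x>0$, $P(\lambda_{\max}(Y)\ge x)\le d\,(e\sigma^2/(Rx))^{x/R}$.*

*(b) For a deterministic symmetric matrix $Y_0$ let*
$$\lambda_*=\inf_{M\succ0}\lambda_{\max}\big(Y_0+M^{-1}+E[YMY]\big),$$
*where $M$ runs through the positive definite Hermitian matrices. Then, with a universal constant,*
$$E|\lambda_{\max}(Y_0+Y)-\lambda_*|\lesssim(v\sigma)^{1/2}\log^{3/4}d+R^{1/3}\sigma^{2/3}\log^{2/3}d+R\log d.$$

Part (a) is the matrix Bennett inequality [15, Theorem 6.1]. Part (b) combines the universality theorem of [7], restated in [4, Theorem 2.4], with [4, Corollary 2.3] and Lehner's formula [12], [4, (1.6)].

By symmetric dilation both parts apply to the norm of a rectangular sum, with $\sigma^2=\max\{\|EYY^{\mathsf T}\|,\|EY^{\mathsf T}Y\|\}$ and $d$ the sum of the dimensions. Taking $Y_0=0$ and $M=I/\sigma$ in (b) gives
$$E\|Y\|\lesssim\sigma+(v+R)\log^2d.\tag{3.1}$$

We next reduce to finite sums. With $y_t=(c_{r-t})_{1\le r\le n}$ we have $\hat X=\sum_{l,t}Z_{lt}x_ly_t^{\mathsf T}$. Let
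$$\mathcal I=\{l:|x_l|\ge n^{-4}\},\qquad\mathcal T=\{t:|y_t|\ge n^{-4}\}.$$
By (1.3), $\sum_l|x_l|+\sum_t|y_t|=O(n)$. So both sets have $O(n^5)$ elements, and
$$\sum_{l\notin\mathcal I}|x_l|^2+\sum_{t\notin\mathcal T}|y_t|^2=O(n^{-3}).$$
Also, $\mathcal I$ contains the integers in $[p/4,3p/4]$.

Let $H$ and $J$ be the matrices with columns $(x_l)_{l\in\mathcal I}$ and $(y_t)_{t\in\mathcal T}$. They have bounded norms, and $HH^{\mathsf T}=\Sigma+O(n^{-3})$. For an array $U$ indexed by $e=(l,t)\in\mathcal I\times\mathcal T$, write $X_U=HUJ^{\mathsf T}$. Since $E\|\hat X-X_Z\|_F^2=O(n^{-2})$ and $\|\hat X\|_F=O_P(n)$,
$$-S=n\Sigma-X_ZX_Z^{\mathsf T}+O_P(1).\tag{3.2}$$
The weights $w_e=|x_l||y_t|$ satisfy $w_e\le1$ and $\sum_ew_e^2\le np$.

We use two truncation levels, given by $T^2=a_n\sqrt N$ and $\tau=n^\eta$, where $0<4\eta<\min\{1-\beta,\,4/\alpha-1\}$. By (2.2),
$$\tau\le a_n\le T\le\sqrt n,\qquad n\delta(T)=O(a_n^2)=o(T^2),\qquad T^2=o(N).\tag{3.3}$$
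By the choice of $\eta$, we can fix $\varepsilon>0$ so small that
$$(p+\sqrt n)\tau^2\le n^{-3\varepsilon}N,\qquad\delta(\tau)\le n^{-6\varepsilon}.\tag{3.4}$$

Put $F=J^{\mathsf T}J$. For a symmetric $\mathcal T\times\mathcal T$ matrix $G$ define
$$\mathcal O_G(U,\tilde U)=\sum_{(l,t)\ne(l',t')}U_{lt}\tilde U_{l't'}G_{tt'}\,x_lx_{l'}^{\mathsf T}.$$
If the pairs $(U_e,\tilde U_e)$ are independent and centered, and $\tilde U^*$ is an independent copy of $\tilde U$, then
$$E\|\mathcal O_G(U,\tilde U)\|\le4E\|HUG(\tilde U^*)^{\mathsf T}H^{\mathsf T}\|.\tag{3.5}$$
This is the standard decoupling argument [16, Section 6.1]. The sum is four times the average, over all sets of indices, of the terms whose first index is in the set and whose second is not. For each set one may replace $\tilde U$ by $\tilde U^*$, and then restore the missing terms by Jensen's inequality.

**Lemma 7.** *Let $(U_e,\tilde U_e)$ be independent centered pairs with $w_e(|U_e|+|\tilde U_e|)\lesssim T$, $EU_e^2\le\nu^2$ and $E\tilde U_e^2\le\tilde\nu^2$, where $\nu,\tilde\nu\lesssim1$. Let $\Pi$ be a deterministic orthogonal projection in $\mathbb R^n$ of rank at most $p$. Then*
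$$E\|X_U\|\lesssim T+n^\varepsilon\nu\sqrt n,\qquad E\|X_U\Pi\|\lesssim T+n^\varepsilon\nu\sqrt p,$$
$$E\|\mathcal O_F(U,\tilde U)\|\lesssim T^2+n^{2\varepsilon}p+n^{2\varepsilon}\nu\tilde\nu\sqrt{np}.$$

*Proof.* Let $\hat y_t=y_t/|y_t|$, and let $A$ be deterministic with $n$ rows and at most $n$ columns. The sum $X_UA=\sum_eU_ex_l(A^{\mathsf T}y_t)^{\mathsf T}$ has parameters
$$R\lesssim T\max_t|A^{\mathsf T}\hat y_t|,\qquad\sigma\lesssim\nu(\|A\|_F+\sqrt p\,\|A\|).$$
Apply Proposition 6(a) with $R'=R+n^\varepsilon\sigma$ in place of $R$. This gives $P(\|X_UA\|>xR')\le2n^{1-2\varepsilon x}$ for $x\ge3$. For any family of at most $n^6$ such matrices, a union bound and integration yield
$$E\max_A\|X_UA\|\lesssim\max_A\Big(T\max_t|A^{\mathsf T}\hat y_t|+n^\varepsilon\nu(\|A\|_F+\sqrt p\,\|A\|)\Big).\tag{3.6}$$
The choices $A=I$ and $A=\Pi$ give the first two bounds. The family $(\hat y_t)_{t\in\mathcal T}$ gives $E\max_t|X_{\tilde U}\hat y_t|\lesssim T+n^\varepsilon\tilde\nu\sqrt p$.

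Now use (3.5), and apply (3.6) conditionally with $A=X_{\tilde U^*}^{\mathsf T}$, which has rank at most $p$. We obtain
$$E\|\mathcal O_F(U,\tilde U)\|\lesssim T(T+n^\varepsilon\tilde\nu\sqrt p)+n^\varepsilon\nu\sqrt p\,(T+n^\varepsilon\tilde\nu\sqrt n),$$
which implies the last bound. ∎

**(i).** Let $\mathcal H=\{e:w_e|Z_e|>T\}$. Since $P(e\in\mathcal H)\le w_e^2\delta(T)/T^2$, (3.3) gives $E|\mathcal H|=o(p)$.

Put $\bar Z_e=Z_e$ for $e\notin\mathcal H$. For $e\in\mathcal H$, let $\bar Z_e$ be an independent draw from the law of $Z$ given $w_e|Z|\le T$. The array $\bar Z$ has independent entries with these conditional laws, and it is independent of $\mathcal H$.

Let $\Pi$ project onto the span of the $y_t$ with $(l,t)\in\mathcal H$. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the corresponding $x_l$. Then $X_Z(I-\Pi)=X_{\bar Z}(I-\Pi)$ and $Q^{\mathsf T}X_Z=Q^{\mathsf T}X_{\bar Z}$. With $\mathcal R=n\Sigma-X_{\bar Z}X_{\bar Z}^{\mathsf T}$, it follows that
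$$\lambda_{\max}(Q^{\mathsf T}\mathcal RQ)\le\lambda_{\max}(n\Sigma-X_ZX_Z^{\mathsf T})\le\lambda_{\max}(\mathcal R)+\|X_{\bar Z}\Pi\|^2.\tag{3.7}$$

Put $\mu_e=E\bar Z_e$ and $U=\bar Z-\mu$. Since $EZ=0$, we have
$$|\mu_e|\le2w_e\delta(T)/T,\qquad EU_e^2=1+O(\delta(T)),\qquad\|X_\mu\|\lesssim\|\mu\|_F\lesssim T\sqrt{p/n}.\tag{3.8}$$
Lemma 7, applied conditionally on $\mathcal H$, together with (3.3) and (3.4), now gives
$$\|X_{\bar Z}\Pi\|^2=o_P(N),\qquad\mathcal R=n\Sigma-X_UX_U^{\mathsf T}+o_P(N).\tag{3.9}$$

It therefore suffices to prove that
$$\lambda_{\max}(Q^{\mathsf T}\mathcal RQ)=\Lambda(s_n,\kappa_n)+o_P(N)\tag{3.10}$$
for every *deterministic* sequence $Q$ as in Proposition 5. Indeed, the convergence is then uniform over all $Q$ whose codimension is bounded by a given sequence $o(p)$. By independence it also holds for the random $Q$ in (3.7), and (3.2), (3.7) and (3.9) give the theorem.

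**(ii).** We have
$$X_UX_U^{\mathsf T}=\sum_l\Big(\sum_t|y_t|^2U_{lt}^2\Big)x_lx_l^{\mathsf T}+\mathcal O_F(U,U).$$
To treat the first term, define
$$L_e=\bar Z_e\mathbf 1_{\{|\bar Z_e|>\tau\}},\qquad V_l=\sum_{t\in\mathcal T}|y_t|^2(EL_{lt}^2-L_{lt}^2),\qquad B=\sum_{l\in\mathcal I}V_lx_lx_l^{\mathsf T}.$$
By (3.8), $|\mu_e\bar Z_e|\le2\delta(T)$, and so $|U_e^2-L_e^2|\le2\tau^2$. Hoeffding's inequality and a union bound over $\mathcal I$ give
$$\max_l\Big|n-\sum_t|y_t|^2U_{lt}^2-V_l\Big|=O_P\big(\tau^2\sqrt{n\log n}+n\delta(T)\big)=o_P(N).\tag{3.11}$$

We check that these $V_l$ satisfy (2.3). The bound $E|V_l|=O(a_n^2)$ follows by the splitting used in Lemma 4. Since $0\le\psi(x)\le\min\{x,x^2\}$, we have, uniformly in $e$,
$$E\psi(\lambda L_e^2)=(1+o(1))E\psi(\lambda Z^2)+O(\lambda^2\tau^2+\lambda\delta(T)).$$
Take $\lambda=\rho|y_t|^2/b^2$, apply (2.5), and sum over $t$. The additive errors total $O(n\tau^2/b^4+a_n^2/b^2)=o(\log p)$.

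By convexity, $\sum_tE\psi(\rho|y_t|^2Z^2/b^2)\le nE\psi(\rho Z^2/b^2)$. Conversely, for each $\epsilon>0$, all but boundedly many $t\in[1,n]$ satisfy $|y_t|^2\ge1-\epsilon$. By (2.4) the sum is thus asymptotic to $C_\alpha\rho^q\log p$, which proves (2.3).

Next we make the off-diagonal term independent of $B$. Put $Z^0_e=\bar Z_e$ if $L_e=0$. Otherwise let $Z_e^0$ be an independent draw from the law of $Z$ given $|Z|\le\tau$. The array $Z^0$ is iid and independent of $L$. Let $\xi_e$ be $Z^0_e$ standardized to mean zero and variance one, so that $|\xi_e|\lesssim\tau$.

We have $|\bar Z_e-Z_e^0|\le2|L_e|$ and $\operatorname{Var}Z^0_e=1+O(\delta(\tau))$. Hence the centered array $\zeta=U-\xi$ satisfies $E\zeta_e^2\lesssim\delta(\tau)\le n^{-6\varepsilon}$. By Lemma 7,
$$\mathcal O_F(U,U)-\mathcal O_F(\xi,\xi)=\mathcal O_F(U,\zeta)+\mathcal O_F(\zeta,\xi)=o_P(N).\tag{3.12}$$

Finally, cut $\mathbb Z$ into consecutive blocks of length $k=\lceil\log n\rceil$. Write $F=F'+F''$, where $F'$ is the block diagonal part of $F$. Both parts have bounded norm. Since $|F_{tt'}|\le1$, dominated convergence gives
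$$\|F''\|_F^2\le\sum_{t,t'}|F''_{tt'}|\le\sum_{j,j'}|c_jc_{j'}|\min\{n,\;|j-j'|(n/k+1)\}=o(n).$$
Also $\|F\|_F^2=\|JJ^{\mathsf T}\|_F^2\sim n\sum_h\gamma_h^2$. Thus $\phi=\|F'\|_F^2$ satisfies $p\phi\sim s_n^2$.

Let $\chi=\sqrt p+\tau\log^2n$. For a deterministic matrix $A$ with $O(n^5)$ columns, the sum $H\xi A$ has parameters
$$\sigma\lesssim\|A\|_F+\sqrt p\,\|A\|,\qquad v\lesssim\|A\|,\qquad R\lesssim\tau\|A\|.$$
So (3.1) gives $E\|H\xi A\|\lesssim\|A\|_F+\chi\|A\|$. After decoupling by (3.5), we apply this twice, first to the matrix $A=F''(\xi^*)^{\mathsf T}H^{\mathsf T}$ of rank at most $p$:
$$E\|\mathcal O_{F''}(\xi,\xi)\|\lesssim\chi\,E\|H\xi^*F''\|\lesssim\chi(\|F''\|_F+\chi)=o(N).$$
The last step uses (3.4). Together with (3.9), (3.11) and (3.12), this proves
$$\mathcal R=B-\mathcal O_{F'}(\xi,\xi)+o_P(N),\tag{3.13}$$
where $B$ and $\xi$ are independent.

**(iii).** Put $Y=-Q^{\mathsf T}\mathcal O_{F'}(\xi,\xi)Q$. This is a sum of independent centered symmetric matrices, one for each time block. The entries of $H\xi$ are $O(\tau)$ by (1.3), so the summands have norm at most $R\lesssim p\tau^2\log n$.

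Write $\mathcal O_{F'}(\xi,\xi)=HWH^{\mathsf T}$, where
$$W_{ll'}=\sum_{t,t'}F'_{tt'}\xi_{lt}\xi_{l't'}\quad(l\ne l'),\qquad W_{ll}=\sum_{t\ne t'}F'_{tt'}\xi_{lt}\xi_{lt'}.$$
Distinct multilinear monomials in $\xi$ are orthonormal. Hence the entries of the symmetric matrix $W$ on and above the diagonal are uncorrelated. Their variance is $\phi$ off the diagonal and some $\phi_0\le2\phi$ on it. Consequently
$$E[WMW]=\phi(\operatorname{Tr}M)I+\phi M^{\mathsf T}+(\phi_0-2\phi)\operatorname{diag}(M).$$
With $A_n=Q^{\mathsf T}\Sigma Q$, this gives
$$E[YMY]=\phi\operatorname{Tr}(A_nM)A_n+O(n\|M\|).\tag{3.14}$$
The parameters of $Y$ thus satisfy $\sigma^2\lesssim np$ and $v^2\lesssim n$.

Apply Proposition 6(b) conditionally on $B$, with $Y_0=Q^{\mathsf T}BQ$. The first error term is $O(\sqrt n\,p^{1/4}\log^{3/4}p)=o(s_n)$. The other two are $o(N)$ by (3.4). Put $B_n=Q^{\mathsf T}BQ/N$ and $\mathcal S_n(M)=N^{-2}E[YMY]$. In view of (3.13), we have shown that
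$$\frac{\lambda_{\max}(Q^{\mathsf T}\mathcal RQ)}N=\lambda_n+o_P(1),\qquad
\lambda_n=\inf_{M\succ0}\lambda_{\max}\big(B_n+M^{-1}+\mathcal S_n(M)\big).\tag{3.15}$$

It is enough to evaluate $\lambda_n$ along subsequences on which $(s_n,\kappa_n)/N$ converges, say to $(s,\kappa)$. By (3.14), uniformly in $M$,
$$\mathcal S_n(M)=s^2p^{-1}\operatorname{Tr}(A_nM)A_n+o(1)\|M\|.\tag{3.16}$$
Moreover $E\operatorname{Tr}|B_n|\le N^{-1}\sum_lE|V_l|\,|x_l|^2=o(p)$. By Proposition 5, we may pass to a further subsequence along which, almost surely,
$$p^{-1}\operatorname{Tr}|B_n|\to0,\qquad\lambda_{\max}(B_n+gA_n)\to\mathcal E(g,\kappa)\tag{3.17}$$
for all rational $g\ge0$. Since $\|A_n\|\le\max f$, the second convergence is locally uniform in $g\ge0$. We fix such a realization.

Suppose that $0\le g_n\to g$ and $z>\mathcal E(g,\kappa)$. Then $(z-B_n-g_nA_n)^{-1}$ and $(z-g_nA_n)^{-1}$ are eventually positive definite and bounded. By the resolvent identity and (3.17), their difference has trace norm $o(p)$. By Szegő's theorem and Cauchy interlacing, the empirical spectral distribution of $A_n$ converges to the law of $f(\omega)$ for uniform $\omega$. Therefore
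$$p^{-1}\operatorname{Tr}\big(A_n(z-B_n-g_nA_n)^{-1}\big)\to\Phi(z,g).\tag{3.18}$$

For the upper bound, let $(z,g)$ be admissible for $(s,\kappa)$, and take $M=(z-B_n-gA_n)^{-1}$. By (3.16) and (3.18),
$$B_n+M^{-1}+\mathcal S_n(M)=zI-\big(g-s^2\Phi(z,g)\big)A_n+o(1).$$
Thus $\limsup\lambda_n\le z$, and hence $\limsup\lambda_n\le\Lambda(s,\kappa)$.

For the lower bound, let $z>\liminf\lambda_n$. Along a subsequence there are $\epsilon>0$ and matrices $M_n\succ0$ with
$$B_n+M_n^{-1}+\mathcal S_n(M_n)\preceq(z-2\epsilon)I.$$
Replace $M_n$ by $(M_n^{-1}+\epsilon I)^{-1}$. Since $\mathcal S_n$ preserves the semidefinite order, the left side grows by at most $\epsilon I$, and now $\|M_n\|\le1/\epsilon$. By (3.16), eventually
$$B_n+M_n^{-1}+g_nA_n\preceq zI,\qquad g_n=s^2p^{-1}\operatorname{Tr}(A_nM_n).$$
The $g_n$ are bounded, so we may assume that $g_n\to g$. Then (3.17) gives $\mathcal E(g,\kappa)\le z$.

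For any $z'>z$ we have $M_n\succeq(z'-B_n-g_nA_n)^{-1}$, and (3.18) yields $g\ge s^2\Phi(z',g)$. Hence $(z',g)$ is admissible, and $\Lambda(s,\kappa)\le z'$. It follows that $\liminf\lambda_n\ge\Lambda(s,\kappa)$.

Thus $\lambda_n\to\Lambda(s,\kappa)$. By Lemma 3, also $\Lambda(s_n,\kappa_n)/N\to\Lambda(s,\kappa)$. With (3.15) this proves (3.10), and hence Theorem 1. ∎
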